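# Finding the Best Dueler without Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** One of $n$ players beats each of the others with probability at least $1/2+\epsilon$, and is to be found by arranging two-player games. Zhang and Ross showed that a knockout tournament finds this player with probability at least $1-\delta$, in fewer than $\frac{3n}{4\epsilon^2}(4+\ln\frac1\delta)$ games. We give a short proof that one third of this number suffices. Each player carries a weight and is dropped when that weight becomes small. The error bound is one application of Markov's inequality, and the number of games is read off from the product of the weights. We also give short proofs of the guarantees for the two knockout rules of Zhang and Ross.

**Keywords:** Condorcet winner; dueling bandit; multiplicative weights

**MSC:** 62L99; 60G40

## 1. Introduction

There are $n\ge 2$ players, any two of whom can be asked to play a game. Whatever has happened earlier, $i$ beats $j$ with an unknown probability $p_{i,j}=1-p_{j,i}$. For a known $\epsilon\in(0,1/2)$, some unknown player $i^*$ satisfies
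$$p_{i^*,j}\ge p_0=\tfrac12+\epsilon\qquad\text{for all } j\ne i^*.$$
Nothing is assumed about games among the other players. Given $\delta\in(0,1)$, the task is to name $i^*$ with probability at least $1-\delta$, using few games.

The main result of Zhang and Ross [1] (Lemma 4 and Remark 2 there) is that this can be done by a policy whose number of games is always less than
$$\frac{3n}{4\epsilon^2}\Big(4+\ln\frac1\delta\Big).\tag{1}$$
They also analyze a rule with no limit on the length of a match, and bound its mean number of games (Lemma 1 and Proposition 1 there). Their Bayesian model is studied by simulation and is not considered here.

The problem is a form of maximum finding with noisy comparisons. Knockout tournaments whose matches lengthen from round to round go back to Feige et al. [2]; see [3–5] for related designs. A method that keeps a single incumbent is given in [6], and recent bounds for unknown gaps are in [7].

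In Section 2, we prove the main result, with a smaller bound, by a rule that has neither rounds nor matches. That section is complete in itself. In Section 3, we recover the statements of [1] that concern its two particular rules. Section 4 concludes.

## 2. A Weight Rule for the Condorcet Winner Model

We call the following policy the Weight Rule (WR).

**Weight Rule**

- Every player $i$ starts with weight $W_i=1$.
- While two or more players remain, let any two of them play one game.
  - Multiply the winner's weight by $1+2\epsilon$ and the loser's by $1-2\epsilon$.
  - If the loser's weight is now at most $\delta$, eliminate the loser.
- Name the last remaining player.

A player keeps its last weight after it is eliminated or play stops.

**Lemma 1.** *The probability that WR ever eliminates $i^*$ is at most $\delta$.*

**Proof.** A game that $i^*$ wins with probability $p\ge p_0$ multiplies $1/W_{i^*}$ by a factor whose conditional mean is
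$$\frac{p}{1+2\epsilon}+\frac{1-p}{1-2\epsilon}\le\frac{p_0}{1+2\epsilon}+\frac{1-p_0}{1-2\epsilon}=\frac12+\frac12=1.$$
Other games leave $W_{i^*}$ unchanged. Thus, after any fixed number $s$ of games, Markov's inequality gives
$$P(W_{i^*}\le\delta)\le\delta\,E[1/W_{i^*}]\le\delta.\tag{2}$$
The left side is the probability that $i^*$ is eliminated within $s$ games. Let $s\to\infty$. □

**Proposition 1.** *WR always stops after fewer than $n+\frac{n}{4\epsilon^2}\ln\frac2\delta$ games.*

**Proof.** Each game multiplies the product of all $n$ weights by $1-4\epsilon^2$, whoever wins. A weight can change only while it exceeds $\delta$, so every weight always exceeds $\delta(1-2\epsilon)>\frac\delta2(1-4\epsilon^2)$. If $s$ games have been played, then
$$(1-4\epsilon^2)^s=\prod_{i=1}^n W_i>\Big(\frac\delta2\Big)^n(1-4\epsilon^2)^n.$$
Taking logarithms gives
$$s-n<\frac{n\ln(2/\delta)}{-\ln(1-4\epsilon^2)}\le\frac{n\ln(2/\delta)}{4\epsilon^2}.\qquad\square$$

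Because $4\epsilon^2+\ln2<2$, we have proved the main result in the following stronger form.

**Theorem 1.** *WR names $i^*$ with probability at least $1-\delta$, and its number of games is always less than*
$$\frac{n}{4\epsilon^2}\Big(2+\ln\frac1\delta\Big),$$
*which is less than one third of (1).*

**Remark 1.** *The weight $W_i$ is the likelihood ratio of player $i$'s record under win probability $p_0$ against win probability $1/2$. Lemma 1 is the classical argument of Ville [8] and Wald [9] applied to this ratio. Keeping one such process per candidate, so that no union bound is needed, is also a known device; see, for example, [10]. The step that shortens the present proof is the product identity in Proposition 1, which I have not found in earlier work on this problem.*

The shortest earlier proofs that I know use the knockout scheme of [1,2,4]. They choose an error allowance for each round, estimate the error of a match, add the errors over the rounds, and sum a series for the cost. The argument above needs no schedule, binomial tail estimate, ruin probability, union bound or series.

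Two other rules are closer to WR in spirit. Assadi and Wang [6] control the cost deterministically by giving the incumbent a budget, but their correctness proof needs challenges at several levels, Bernstein's inequality and a union bound. Chen and Frazier [11], who study regret, score each player by its total wins minus its total losses. The sum of those scores is constant, so it does not force play to end. Under WR the loser's logarithmic weight falls by more than the winner's rises, so even a game between equally matched players makes a fixed amount of progress.

## 3. The Knockout Rules

We now prove the guarantees for the two rules of [1]. Put $k=\lceil\log_2 n\rceil$ and $r=p_0/(1-p_0)$, and let $G$ be the total number of games.

**Knockout Framework**

- In each round $t=1,\dots,k$, pair the surviving players at random. A player left unpaired advances.
- Each pair plays a match, from which at most one player advances.
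- Name the sole survivor. If there is none, count the outcome as an error.

At most $\lceil n/2^{t-1}\rceil\le 2^{k-t+1}$ players enter round $t$, and at most one survives round $k$. The choice is therefore correct unless $i^*$ is eliminated.

### 3.1. The Gambler's Ruin Rule

**Gambler's Ruin Rule (GRR)**

- A round $t$ match goes to the first player to lead by $m_t=\lceil\log_r(2^t/\delta)\rceil$ wins.

The longest step in [1] shows, by differentiation, that the mean length of a match decreases as the players become less equal. Stronger, distributional versions are known [12,13]. For the mean, the following sum makes the monotonicity visible.

**Lemma 2.** *Suppose a player wins each game with probability $p\ge1/2$, and play ends when either side leads by $m$. Put $q=1-p$, $h_0=0$ and $h_j=\frac{p^j-q^j}{p^j+q^j}$ for $j\ge1$. The player wins the match with probability $\frac{p^m}{p^m+q^m}$, and the mean number of games is*
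$$m\sum_{j=0}^{m-1}(1-h_jh_{j+1}).\tag{3}$$
*In particular, the mean is at most $m^2$ and is nonincreasing in $p$.*

**Proof.** The mean is finite, since any $2m$ consecutive wins end the match. Interchanging wins and losses pairs each winning sequence with a losing one, and their probabilities are in the ratio $p^m:q^m$. This classical symmetry gives the first claim, so the mean final lead is $mh_m$.

For $p>1/2$, the mean gain per game is $h_1$, so Wald's equation gives the mean length $mh_m/h_1$. Clearing denominators verifies
$$h_{j+1}-h_j=h_1(1-h_jh_{j+1}),$$
which is the subtraction formula for $\tanh$. Summing over $j$ gives (3). For $p=1/2$, Wald's second identity equates the mean length with the mean squared final lead $m^2$, again as in (3). Finally, each $h_j$ is nonnegative and nondecreasing in $p$. □

Write
$$b(m)=m\,\frac{r+1}{r-1}\,\frac{r^m-1}{r^m+1},\qquad \pi_t=\prod_{s=1}^{t-1}\frac{r^{m_s}}{1+r^{m_s}}.$$
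Thus $b(m)$ is the mean length $mh_m/h_1$ at $p=p_0$.

**Proposition 2.** *GRR names $i^*$ with probability at least $1-\delta$, and*
$$E[G]\le\sum_{t=1}^k\Big(2^{k-t}m_t^2-\pi_t\big(m_t^2-b(m_t)\big)\Big).$$

**Proof.** We count as in [1]. By Lemma 2, $i^*$ survives the first $t-1$ rounds with probability at least $\pi_t$, and
$$\pi_{k+1}\ge1-\sum_{t=1}^k r^{-m_t}\ge 1-\sum_{t=1}^k\frac{\delta}{2^t}>1-\delta.$$
Round $t$ has at most $2^{k-t}$ matches, each of mean length at most $m_t^2$. If $i^*$ is present, at most $2^{k-t}-1$ matches do not involve it, and its own match, if any, has mean length at most $b(m_t)$. This lowers the bound for the round by $m_t^2-b(m_t)\ge0$. Take expectations and sum over $t$. □

### 3.2. The Modified Gambler's Ruin Rule

Put $\eta_t=\delta/2^{t+1}$ and $w_t^*=\frac1{4\epsilon}\ln(1/\eta_t)$. Remark 2 below explains the exponent $t+1$.

**Modified Gambler's Ruin Rule (MGRR)**

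- A round $t$ match goes to the first player to lead by $w_t=\lceil w_t^*\rceil$ wins.
- If it is undecided after $n_t=\lceil3w_t^*/\epsilon\rceil$ games, both players are eliminated.

Here inequality (2) takes the place of Azuma's inequality in [1].

**Proposition 3.** *MGRR names $i^*$ with probability at least $1-\delta$, and $G$ is always less than (1).*

**Proof.** Put $x=2\epsilon$, so that $\eta_t=e^{-2xw_t^*}$, and condition on $i^*$ starting a given round $t$ match. Since $\ln r=2(x+x^3/3+\cdots)\ge2x$, Lemma 2 shows that its opponent wins with probability at most $r^{-w_t}\le\eta_t$.

Give $i^*$ a weight $W$ that starts this match at $1$ and is updated as in Section 2. If the match is undecided, the final lead $d$ of $i^*$ is less than $w_t^*$, while $n_t\ge6w_t^*/x$. Expanding $\ln(1\pm x)$ then gives
$$\ln W=\sum_{j\ge1}\Big(\frac{d\,x^{2j-1}}{2j-1}-\frac{n_t\,x^{2j}}{2j}\Big)\le w_t^*\sum_{j\ge1}\Big(\frac1{2j-1}-\frac3j\Big)x^{2j-1}\le-2xw_t^*,$$
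because every term of the last sum is negative and the first is $-2x$. So $W\le\eta_t$. By (2), with $\eta_t$ in place of $\delta$, this has probability at most $\eta_t$. The total error probability is therefore at most $\sum_t2\eta_t<\delta$.

Every match needs two players and eliminates at least one, so fewer than $n/2^{t-1}$ matches take place from round $t$ onward. Hence there are fewer than $n$ matches, and their round numbers add up to less than $2n$. Since $n_t<1+\frac3{4\epsilon^2}(\ln\frac2\delta+t\ln2)$,
$$G<n+\frac{3n}{4\epsilon^2}\ln\frac8\delta<\frac{3n}{4\epsilon^2}\Big(4+\ln\frac1\delta\Big).\qquad\square$$

**Remark 2.** The definition of $w_t^*$ in [1] is printed with $2^t$, whereas the error estimates and the count of games there use $2^{t+1}$. We have followed the latter, because the guarantee can fail with $2^t$.

To see this, use the printed definition with $n=2^{40}$ and $\delta=2^{-40}$. Let $p_{i^*,j}=p_0$ for all $j\ne i^*$, and let the lower-numbered player win every other game. Then $i^*$ must win $40$ matches. Let $\tau_t$ be the probability that its round $t$ match, if played, is undecided. By the symmetry in Lemma 2, the success probability is
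$$\prod_{t=1}^{40}\frac{1-\tau_t}{1+r^{-w_t}}.$$
In round 1, the probabilities of an undecided sequence and of its mirror image have geometric mean $2^{-n_1}(1-4\epsilon^2)^{n_1/2}$. The arithmetic–geometric mean inequality and Kolmogorov's inequality for a fair walk thus give
$$\tau_1\ge(1-4\epsilon^2)^{n_1/2}\,(1-n_1/w_1^2).$$
As $\epsilon\to0$, the right side tends to $(\delta/2)^{3/2}\big(1-12/\ln(2/\delta)\big)>2\delta^2$, and $r^{-w_t}\to\delta/2^t$. The upper limit of the success probability is therefore at most $(1-2\delta^2)/(1+\delta-\delta^2)<1-\delta$.

## 4. Conclusions

Two facts suffice to find the best player. The reciprocal of its weight does not increase in mean, and the product of all the weights shrinks by the same factor in every game. They give the confidence level of [1] with less than one third of its worst-case bound, for every $n$ and every way of choosing the pairs. This compares worst-case bounds only: we do not claim that WR has a smaller mean number of games than GRR or MGRR on every instance.
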